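\documentclass[journal,draftclsnofoot,onecolumn]{IEEEtran}

\usepackage{amsfonts,amsthm}
\usepackage[cmex10]{amsmath}
\usepackage{cite}

\def\tP{{\tilde{P}}}
\def\hH{{\hat{H}}}
\def\one{{\mathbf{1}}}
\def\br{{\bar{r}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{When Is Robustness to Contaminated Likelihoods Free? A Sharp Threshold from Projective Planes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In testing two equally likely hypotheses, robustness to contaminated likelihoods costs nothing, because one decision rule is Bayes optimal for every value of the contamination proportions. We ask how far this extends to $M$ hypotheses when the maximal mixture proportions of the true likelihoods have a common value $\nu$. Write $M=q^2+q+1$. We show that robustness remains free whenever $\nu<q^{-3/2}$, even if $\nu$ is unknown, and that the guarantee degrades continuously when the proportions are only confined to an interval. At $\nu=q^{-3/2}$, robustness can have a cost if and only if a projective plane of order $q$ exists. For large $M$ the transition is abrupt. Nothing is lost up to $\nu=M^{-3/4}$, while at any larger constant multiple of this value every rule can be forced to give up asymptotically half of the attainable probability of a correct decision. The proofs rest on a sharp inequality between the column maxima and minima of a matrix and its inverse.
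\end{abstract}
\begin{IEEEkeywords}
label noise, maximal mixture proportion, minimax regret, projective planes, signal detection theory
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

Label noise replaces the likelihoods in a testing problem by unknown mixtures of them, and many families of true likelihoods may explain the same mixtures. A robust decision rule has to serve all of these explanations. In this paper, we ask how much the true likelihoods may overlap before this requirement costs any accuracy. For $M$ evenly overlapping likelihoods, we show that the answer is a threshold asymptotic to $M^{-3/4}$, and that the extremal examples are finite projective planes.

The question is prompted by the numerical examples of Wei and Varshney \cite{wei2014}, who design minimax binary tests from bounds on the maximal mixture proportions of the true likelihoods. Both of their examples have equal priors and costs. In that case, contamination multiplies the difference of the two densities by a positive constant, so it changes the risk that can be guaranteed but leaves the optimal rule unchanged. This immunity of the balanced error is known \cite{menon2015}. With three or more hypotheses, as when an employee is to be matched to one of several roles or a pulse is to be located in one of several slots, contamination does move the decision regions. One may still hope that side information of the kind used in \cite{wei2014} makes all explanations agree on where the regions belong.

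Without side information, the multiclass Bayes rule is not identifiable \cite{bakshi2023}. The closest positive results assume that the true likelihoods are jointly irreducible \cite{blanchard2014,katz2019}, extending \cite{scott2013}, or more generally that the posteriors are sufficiently scattered \cite{li2021}. Both assumptions force all pairwise maximal mixture proportions to vanish, and thus exclude bounded likelihood ratios. The recent guarantees of \cite{dejuan2026} allow overlap, but carry a bias that is small only if some observations nearly reveal their class. In Section~\ref{sec:theory}, we bound the discrepancy between any two explanations under positive overlap. In Section~\ref{sec:robust}, we use this bound to show that the Bayes rule is exactly determined, in a range that begins with joint irreducibility and extends to problems where no posterior probability exceeds about $M^{-1/4}$. We also show that the range is best possible. Section~\ref{sec:numerical} gives an example on each side of the threshold.

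In the wider literature, side information has been used in place of irreducibility for two-component mixtures \cite{zhu2023}, and the noise patterns that can simply be ignored have been characterized \cite{zhu2024}. The contamination considered here may be asymmetric and generally cannot be ignored. Polytopic matrix factorization \cite{tatli2022} identifies latent vectors that surround the largest ellipsoid inscribed in a known polytope, whereas our assumption supplies only $M$ special vectors. On the combinatorial side, the description of projective planes by the equation $LL^T=qI+J$ is classical \cite{ryser1963}. Projective geometries have been used to build channels with bounded likelihood ratios \cite{feldman2022}, and Hadamard designs are extremal for a different inequality on matrix inverses \cite{frankel2024}. To our knowledge, the inequality and the threshold proved here are new.

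\section{Problem Statement}
\label{sec:prob}

There are $M\geq3$ equally likely hypotheses, and an observation $Y$ has distribution $P_i$ under the $i$th. Throughout, $q\geq1$ is the real number defined by
\begin{equation}\label{eqn:q}
M=q^2+q+1 .
\end{equation}
We write $\one$ for the all-ones vector, $J=\one\one^T$, and $e_k$ for the $k$th standard basis vector.

The column $P=(P_1,\dots,P_M)^T$ is unknown. What is known, exactly, is a column of linearly independent contaminated distributions
\begin{equation}\label{eqn:model}
\tP=AP,
\end{equation}
where $A$ is an unknown row-stochastic matrix, necessarily invertible. To fix the names of the hypotheses, we require for some $\gamma\in[0,1)$ that
\begin{equation}\label{eqn:margin}
A_{kk}-A_{ik}>\gamma\qquad\text{for all } i\neq k .
\end{equation}
With $\gamma=0$, this is the $M$-ary form of the condition $\pi_0+\pi_1<1$ in \cite{scott2013,wei2014}, and it allows the fraction of correct labels to be arbitrarily close to $1/M$.

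The maximal mixture proportion $\nu^\ast(Q,Q')$ of two distributions is the largest $c$ such that $Q\geq cQ'$ as measures. As in \cite{wei2014}, the side information consists of lower and upper bounds on such proportions. For $\nu\in[0,1)$ and $\Delta\geq0$, it reads
\begin{equation}\label{eqn:overlap}
\nu\leq\nu^\ast(Q,P_k)\leq\nu+\Delta
\qquad\text{for every $k$ and every mixture $Q$ of } \{P_i:i\neq k\}.
\end{equation}
If $\Delta=0$, we say that $P$ \emph{overlaps evenly at level $\nu$}. On a finite alphabet, this means that no likelihood ratio exceeds $1/\nu$, and that each hypothesis has a symbol favoring it by that ratio over all the others. Level zero is joint irreducibility. We denote by $\Pi(\nu,\Delta,\gamma)$ the set of solutions $(A,P)$ of \eqref{eqn:model}--\eqref{eqn:overlap} for the given $\tP$.

For a possibly randomized rule $\hH$, let $S(\hH,P)$ be the probability of a correct decision, so that $1-S(\hH,P)$ is the Bayes risk under unit costs. Its maximum $S^\ast(P)$ is attained by any maximum likelihood rule for $P$. The \emph{price of robustness} over a non-empty set $\Pi$ of solutions is the minimax relative regret
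\begin{equation}\label{eqn:price}
\Gamma(\Pi)=\inf_{\hH}\ \sup_{(A,P)\in\Pi}\ \frac{S^\ast(P)-S(\hH,P)}{S^\ast(P)} .
\end{equation}
Let $\Gamma_M(\nu)$ be the supremum of $\Gamma(\Pi(\nu,0,0))$ over all observation spaces and all $\tP$ for which $\Pi(\nu,0,0)$ is non-empty. Our aim is to find where $\Gamma_M(\nu)$ ceases to be zero.

\begin{remark}
The mixtures in \eqref{eqn:overlap} are needed. Let $z_1,\dots,z_M$ be the vertices of a regular simplex inscribed in the unit sphere of $\mathbb{R}^{M-1}$, and let $P_i$ have density $1+t z_i^Ty$ with respect to the uniform distribution on that sphere. The pairwise proportions $\nu^\ast(P_i,P_k)$ are all equal, and take any prescribed value in $[0,1)$ for a suitable $t\in(0,1]$. A small rotation of the $z_i$ preserves them, moves the Bayes regions, and gives a family $TP$ with $T$ close to $I$. With $A'=(I+J/M)/2$, both $(A',TP)$ and $(A'T,P)$ explain the same $\tP$. Thus pairwise information alone leaves a positive price at every level.
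\end{remark}

\section{Theory of Competing Solutions}
\label{sec:theory}

Two solutions $(A,P)$ and $(A',P')$ of \eqref{eqn:model} are related by
\begin{equation}\label{eqn:T}
P'=TP,\qquad A=A'T,
\end{equation}
where $T=(A')^{-1}A$ is invertible and $T\one=\one$. In this section we derive two opposing inequalities for $T$.

For any invertible $T$ with $T\one=\one$, define
\[
a_k=-\min_i T_{ik},\qquad b_k=\max_i T_{ik},\qquad
\alpha(T)=\sum_k a_k,\qquad \beta(T)=\sum_k(1-b_k).
\]
Both functionals vanish on permutation matrices. Let $a'$ be the vector defined like $a$ from $T^{-1}$. The matrices
\[
U=T+\one a^T,\qquad V=T^{-1}+\one (a')^T
\]
are non-negative, with constant row sums $r=1+\alpha(T)$ and $r'=1+\alpha(T^{-1})$. Since $T\one=T^{-1}\one=\one$, there are vectors $w,w'$ such that
\begin{equation}\label{eqn:UV}
UV=I+\one w^T,\qquad VU=I+\one (w')^T .
\end{equation}
The off-diagonal entries show that $w,w'\geq0$, and the row sums show that $\sum_j w_j=\sum_k w'_k=rr'-1$. Hence $r,r'>0$ and
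\[
1\leq\rho\leq\br,\qquad\text{where}\quad \rho=\sqrt{rr'},\quad \br=\frac{r+r'}{2}.
\]
We write $u_k=a_k+b_k$ for the largest entry in column $k$ of $U$, and $v_j$ for the largest entry in column $j$ of $V$.

The first lemma limits the negative coefficients in a non-negative combination of the true likelihoods. Here $t^{\pm}=\max\{\pm t,0\}$.

\begin{lemma}\label{lem:signed}
If $P$ satisfies \eqref{eqn:overlap} and $\sum_l t_lP_l$ is a non-negative measure, then for every $k$,
\[
(1-\nu)t_k+\nu\sum_l t_l+\Delta\sum_l t_l^+\geq0 .
\]
\end{lemma}
\begin{IEEEproof}
Let $s^\pm=\sum_{l\neq k}t_l^\pm$. The lower bound in \eqref{eqn:overlap} gives
\[
\sum_{l\neq k}t_l^+P_l\ \geq\ \sum_{l\neq k}t_l^-P_l-t_kP_k\ \geq\ (\nu s^--t_k)P_k .
\]
The left-hand side is $s^+$ times a mixture of $\{P_l:l\neq k\}$. The upper bound in \eqref{eqn:overlap} therefore gives $\nu s^--t_k\leq(\nu+\Delta)s^+$, including when $s^+=0$. Rearranging proves the claim.
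\end{IEEEproof}

For $\nu=\Delta=0$, Lemma~\ref{lem:signed} is the characterization of joint irreducibility in \cite{blanchard2014}. Applying it to differences of rows of $T$ yields the first of the two inequalities.

\begin{lemma}\label{lem:upper}
If $(A,P)$ and $(A',P')$ belong to $\Pi(\nu,\Delta,\gamma)$, then the matrix $T$ in \eqref{eqn:T} satisfies
\begin{equation}\label{eqn:upper}
\alpha(T)+\alpha(T^{-1})\leq\nu\bigl(\beta(T)+\beta(T^{-1})\bigr)+\frac{2M(\br+1)\Delta}{1-\nu}.
\end{equation}
When $\Delta=0$, this holds for any invertible $T$ such that $P$ and $TP$ both overlap evenly at level $\nu$.
\end{lemma}
\begin{IEEEproof}
Fix $k$, and choose $i,j$ with $T_{ik}=-a_k$ and $T_{jk}=b_k$. Since $P'_i\geq\nu P'_j$, Lemma~\ref{lem:signed} applies to $t_l=T_{il}-\nu T_{jl}$. These coefficients sum to $1-\nu$, so
\[
a_k\leq\nu(1-b_k)+\frac{\Delta}{1-\nu}\sum_l t_l^+ .
\]
The contamination matrices are needed only to bound the last sum. Because $A=A'T$ and $A'$ is stochastic, $-a_l\leq A_{1l}$. Hence
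\[
t_l=U_{il}-\nu U_{jl}-(1-\nu)a_l\leq U_{il}+A_{1l},
\]
and $\sum_l t_l^+\leq r+1$. Summing over $k$, and adding the same bound with the two solutions exchanged, gives \eqref{eqn:upper}.
\end{IEEEproof}

The opposing inequality is a statement about matrices alone. It depends on the following consequence of \eqref{eqn:UV}, which says that small column maxima in $U$ and $V$ require large entries in $w$ and $w'$.

\begin{lemma}\label{lem:pairing}
Let $g\in(0,1]$ and suppose that $\rho\leq g+1/g$. The columns $j$ of $V$ can be paired bijectively with the columns $k$ of $U$ so that every pair satisfies
\begin{equation}\label{eqn:pair}
1-\sqrt{u_kv_j}\leq\frac{1-g}{g^2}\cdot\frac{w_j+w'_k}{2}.
\end{equation}
If $\rho<2$, then every pair also satisfies $U_{jk}=u_k$, $V_{kj}=v_j$ and $u_kv_j\geq1$.
\end{lemma}
\begin{IEEEproof}
Multiplying $U$ by $\rho/r$ and $V$ by $\rho/r'$ changes neither \eqref{eqn:UV} nor the conclusions, so we assume that both have row sums $\rho$. We use repeatedly that for $t\geq0$,
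\begin{equation}\label{eqn:root}
t(\rho-t)\geq1\quad\Longrightarrow\quad\rho\geq2\ \text{ and }\ t\geq g,
\end{equation}
which holds because the premise gives $t+1/t\leq\rho\leq g+1/g$.

For any indices $j,k$, put
\[
u=U_{jk},\qquad v=V_{kj},\qquad \xi=\max_{i\neq j}U_{ik},\qquad \zeta=\max_{l\neq k}V_{lj}.
\]
The off-diagonal and diagonal entries in column $j$ of $UV$ and in column $k$ of $VU$ give
\begin{subequations}\label{eqn:local}
\begin{align}
1+\xi v&\leq1+w_j\leq uv+(\rho-u)\zeta,\label{eqn:locala}\\
1+\zeta u&\leq1+w'_k\leq uv+(\rho-v)\xi.\label{eqn:localb}
\end{align}
\end{subequations}
Choose a row $f(j)$ attaining the maximum in column $j$ of $V$, and a row $f'(k)$ attaining the maximum in column $k$ of $U$. Call $(j,k)$ \emph{matched} if $f(j)=k$ and $f'(k)=j$. Matched pairs are disjoint, so $U$ and $V$ have equally many unmatched columns. We pair those arbitrarily.

First let column $j$ of $V$ be unmatched, and apply \eqref{eqn:local} with $k=f(j)$. Then $v=v_j\geq\zeta$, and $\xi\geq u$ because $f'(k)\neq j$. The outer inequalities in \eqref{eqn:local} rearrange to
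\[
1+(\xi-u)(v-\zeta)\leq\min\{\zeta(\rho-\xi),\ \xi(\rho-\zeta)\}.
\]
The left-hand side is at least $1$, so $t=\min\{\xi,\zeta\}$ satisfies $t(\rho-t)\geq1$. By \eqref{eqn:root}, we have $\rho\geq2$, $v_j\geq g$ and $w_j\geq\xi v\geq g^2$. By symmetry, an unmatched column $k$ of $U$ has $u_k\geq g$ and $w'_k\geq g^2$. For any pair of unmatched columns, the left-hand side of \eqref{eqn:pair} is thus at most $1-g$ and the right-hand side is at least $1-g$.

Now let $(j,k)$ be matched, so that $u=u_k\geq\xi$ and $v=v_j\geq\zeta$. Put $m=\sqrt{uv}$. If $m\geq1$, then \eqref{eqn:pair} is trivial, so suppose that $m<1$. Add the outer inequalities in \eqref{eqn:locala} and \eqref{eqn:localb} with weights $u$ and $\rho-u$. The terms in $\zeta$ cancel, and division by $\rho$ leaves
\[
1\leq uv+(\rho-u-v)\xi .
\]
Since $uv<1$, the coefficient of $\xi$ is positive, and replacing $\xi$ by $u$ gives $1\leq u(\rho-u)$. Thus $\rho\geq2$ and $u\geq g$. By symmetry $v\geq g$, and so $m\geq g$.

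Substituting $\zeta\leq w'_k/u$ and $\xi\leq w_j/v$ into the right-hand inequalities of \eqref{eqn:local} gives
\[
1-m^2+w_j\leq\frac{\rho-u}{u}\,w'_k,\qquad
1-m^2+w'_k\leq\frac{\rho-v}{v}\,w_j .
\]
Multiply these and take square roots, using the Cauchy--Schwarz inequality on the left and $(\rho-u)(\rho-v)\leq(\rho-m)^2$ on the right. With $\omega=\sqrt{w_jw'_k}$, the result is $1-m^2+\omega\leq\omega(\rho-m)/m$. Therefore
\[
1-m\leq\omega\,\frac{\rho-2m}{m(1+m)}\leq\omega\,\frac{1/g-g}{g(1+g)}=\omega\,\frac{1-g}{g^2},
\]
which implies \eqref{eqn:pair}.

Finally, an unmatched column or a matched pair with $m<1$ was shown to force $\rho\geq2$. This proves the last assertion.
\end{IEEEproof}

Recall that a projective plane of order $d\geq2$ exists if and only if there is a zero-one matrix $L$ of size $d^2+d+1$, its incidence matrix, with $LL^T=L^TL=dI+J$. Planes exist for all prime power orders \cite{ryser1963}. Combining Lemma~\ref{lem:pairing} with a direct estimate for large row sums gives the second inequality.

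\begin{theorem}\label{thm:matrix}
Let $T$ be an invertible real $M\times M$ matrix with $T\one=\one$, and let $q$ be given by \eqref{eqn:q}. Then $\alpha(T)+\alpha(T^{-1})\geq0$ and
\begin{equation}\label{eqn:matrix}
\beta(T)+\beta(T^{-1})\leq q^{3/2}\bigl(\alpha(T)+\alpha(T^{-1})\bigr).
\end{equation}
If $M\geq4$ and equality holds with both sides nonzero, then $q$ is an integer and $\sqrt{q}\,U$ is the incidence matrix of a projective plane of order $q$.
\end{theorem}
\begin{IEEEproof}
We have $\alpha(T)+\alpha(T^{-1})=2(\br-1)\geq0$. Subtracting this quantity from both sides turns \eqref{eqn:matrix} into
\begin{equation}\label{eqn:D}
D:=\sum_k(1-u_k)+\sum_j(1-v_j)\leq2(q^{3/2}-1)(\br-1).
\end{equation}
Set $g=q^{-1/2}$, $r_0=g+1/g$ and $c=(1-g)/g^2=q-\sqrt q$. Direct calculation gives
\begin{equation}\label{eqn:identity}
\frac{M-1}{r_0}-1=c(r_0+1)=q^{3/2}-1 .
\end{equation}

Suppose first that $\br\geq r_0$. The diagonal entries in \eqref{eqn:UV} satisfy
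\begin{equation}\label{eqn:diag}
1+w_j=\sum_kU_{jk}V_{kj}\leq rv_j,\qquad
1+w'_k=\sum_jV_{kj}U_{jk}\leq r'u_k .
\end{equation}
Summing, and using $1/r+1/r'\geq2/\br$, we obtain
\begin{equation}\label{eqn:large}
D\leq2M-(M-1)\Bigl(\frac1r+\frac1{r'}\Bigr)-r-r'
\leq2\Bigl(\frac{M-1}{\br}-1\Bigr)(\br-1).
\end{equation}
By \eqref{eqn:identity}, this implies \eqref{eqn:D}.

Suppose next that $\br\leq r_0$. Then Lemma~\ref{lem:pairing} applies, and summing over its pairs gives
\begin{equation}\label{eqn:small}
D\leq2\sum_{(j,k)}\bigl(1-\sqrt{u_kv_j}\bigr)
\leq c\sum_{(j,k)}(w_j+w'_k)=2c(\rho^2-1)\leq2c(\br+1)(\br-1).
\end{equation}
Again \eqref{eqn:D} follows from \eqref{eqn:identity}.

Now let equality hold in \eqref{eqn:D} with $q>1$ and $\br>1$. The two estimates force $\br=r_0$, so both apply and every step in them is an equality. From \eqref{eqn:large}, $r=r'=r_0$ and \eqref{eqn:diag} is tight for all $j,k$. From \eqref{eqn:small}, every pair has $u_k=v_j=m$ for some $m$, with
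\[
1-m=c\,(w_j+w'_k)/2=c\,(r_0m-1).
\]
The only solution of this linear equation is $m=g$. Hence all $u_k$ and $v_j$ equal $g$, and all $w_j$ and $w'_k$ equal $g^2$. Tightness in \eqref{eqn:diag} now says that $U_{jk}>0$ implies $V_{kj}=g$, and that $V_{kj}>0$ implies $U_{jk}=g$. Therefore $U=gL$ and $V=gL^T$ for a zero-one matrix $L$, and \eqref{eqn:UV} becomes $LL^T=L^TL=qI+J$. In particular $q$ is an integer.
\end{IEEEproof}

Theorem~\ref{thm:matrix} can be read as a quantitative form of the classical fact that a stochastic matrix with a non-negative inverse is a permutation matrix. The construction in Theorem~\ref{thm:plane} below shows that every projective plane attains equality.

\section{The Price of Contamination-Robust Testing}
\label{sec:robust}

This section turns the preceding inequalities into statements about decision rules. We first show that two solutions lead to nearly the same decisions when $\rho$ is close to $1$. Let $p(y)$ and $p'(y)$ be the vectors of densities of $P$ and $P'$ with respect to $\sum_i\tP_i$.

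\begin{lemma}\label{lem:decision}
Let $(A,P)$ and $(A',P')$ satisfy \eqref{eqn:model} and \eqref{eqn:margin}, and suppose that $\varepsilon:=\rho^2-1\leq\gamma$. For almost every $y$, any index $i$ maximizing $p'_i(y)$ satisfies
\[
p_i(y)\geq(1-2\varepsilon)\max_jp_j(y).
\]
\end{lemma}
\begin{IEEEproof}
Since $\rho^2<2$, the last assertion of Lemma~\ref{lem:pairing} applies. For each pair $(j,k)$, it combines with \eqref{eqn:UV} to give
\begin{equation}\label{eqn:offdiag}
U_{jk}=u_k,\qquad U_{lk}\leq w_j/v_j\leq w_ju_k\quad(l\neq j).
\end{equation}
If $j\neq k$, then $A=A'U-\one a^T$ and \eqref{eqn:margin} for both solutions yield the contradiction
\[
\gamma<A_{kk}-A_{jk}=\sum_l(A'_{kl}-A'_{jl})U_{lk}\leq(-\gamma+w_j)u_k\leq0 .
\]
So every pair has $j=k$. By \eqref{eqn:offdiag}, the stochastic matrix $X=U/r$ has $X_{lk}\leq w_k$ for $l\neq k$, and hence its diagonal entries are at least $1-\varepsilon$. Because $p'=rXp-(a^Tp)\one$, the index $i$ also maximizes $(Xp)_i$. If $j$ maximizes $p_j$, then
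\[
(1-\varepsilon)p_j\leq(Xp)_j\leq(Xp)_i\leq p_i+\varepsilon p_j,
\]
as required.
\end{IEEEproof}

\begin{theorem}\label{thm:free}
Let $\nu<q^{-3/2}$, and suppose that
\[
\eta:=\frac{M\Delta}{(1-\nu)(1-q^{3/2}\nu)}\leq\frac{\gamma}{10}.
\]
If $\hH$ is a maximum likelihood rule for any one solution in $\Pi(\nu,\Delta,\gamma)$, then
\[
S(\hH,P)\geq(1-10\eta)\,S^\ast(P)\qquad\text{for all }(A,P)\in\Pi(\nu,\Delta,\gamma).
\]
\end{theorem}
\begin{IEEEproof}
Let $\hH$ be a maximum likelihood rule for $(A',P')$. Substituting \eqref{eqn:matrix} into \eqref{eqn:upper} gives $\br-1\leq\eta(\br+1)$. Since $\eta<1/10$,
\[
\varepsilon=\rho^2-1\leq\br^2-1\leq\frac{4\eta}{(1-\eta)^2}\leq5\eta\leq\gamma .
\]
Integrating the conclusion of Lemma~\ref{lem:decision} over $y$ completes the proof.
\end{IEEEproof}

It follows that the worst-case Bayes risk of $\hH$ is within $10\eta$ of the minimax value. Thus any single feasible solution can replace the vertex enumeration used in \cite{wei2014}. The bound vanishes with the width $\Delta$ of the interval in \eqref{eqn:overlap}, even though the overlap $\nu$ itself stays positive.

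\begin{remark}
The order $M\Delta$ cannot be improved, already for $\nu=0$. Let $M\geq8$ be even, let $0<s\leq1/4$, and group the hypotheses into pairs $(i,i')$. Give each pair a shared symbol, with probability $1/2$ under $P_i$ and $1/2-s/4$ under $P_{i'}$. Put the remaining mass of each distribution on a symbol of its own. Let $\tP_{i'}=P_{i'}$ and $\tP_i=(1-s)P_i+sQ$, where $Q$ is the average of all the $P_{i'}$. Then $P$ and $\tP$ both give solutions in $\Pi(0,2s/M,1/2)$. At each shared symbol, every decision falls short of the largest likelihood by at least $s/8$ under one of them. The price is therefore at least $s/32=M\Delta/64$.
\end{remark}

When the overlap is exactly even, its level does not have to be known.

\begin{cor}\label{cor:unknown}
All solutions in $\bigcup_{\nu<q^{-3/2}}\Pi(\nu,0,0)$ have the same maximum likelihood rules.
\end{cor}
\begin{IEEEproof}
Let $(A,P)$ and $(A',P')$ have levels $\nu\leq\nu'$. For $s\in[0,1)$, put $B=(1-s)I+sJ/M$ and $P''=BP$. Let $Q''$ be a mixture of $\{P''_i:i\neq k\}$ and let $x\in[0,1]$. Then
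\[
Q''-xP''_k=\Bigl(1-s+\frac{(1-x)s(M-1)}{M}\Bigr)Q-\Bigl(x(1-s)-\frac{(1-x)s}{M}\Bigr)P_k
\]
for some mixture $Q$ of $\{P_i:i\neq k\}$. Since $\nu^\ast(Q,P_k)=\nu$, this measure is non-negative if and only if
\[
(1-s)(x-\nu)\leq s(1-x)\bigl(1+(M-1)\nu\bigr)/M .
\]
Choose $s$ so that equality holds at $x=\nu'$. Then $P''$ overlaps evenly at level $\nu'$.

Apply Lemma~\ref{lem:upper} and Theorem~\ref{thm:matrix} to the matrix $T$ with $P'=TP''$. They give $\br=1$, and so $r=r'=1$ and $w=0$. Thus $U$ and $V$ are mutually inverse stochastic matrices, and $U$ is a permutation matrix. Now $A=A'TB$ differs from $(1-s)A'U$ by a matrix with identical rows. Both $A$ and $A'$ have their strict column maxima on the diagonal, so $U=I$. Hence $p'=TBp$ equals $(1-s)p$ plus a multiple of $\one$, and has the same maximizers as $p$.
\end{IEEEproof}

For the converse, we construct two solutions whose hypotheses correspond to the points and to the lines of a projective plane.

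\begin{theorem}\label{thm:plane}
Suppose that a projective plane of order $d$ exists, with $n=d^2+d+1\leq M$. For every $\nu\in[d^{-3/2},1)$,
\begin{equation}\label{eqn:lower}
\Gamma_M(\nu)\geq\frac12\cdot\frac{n-1}{M}\Bigl(1-\frac1{\sqrt d}\Bigr)\frac{1-\nu}{1+\nu}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $L$ be the incidence matrix of the plane. The non-incidences form a regular bipartite graph, which has a perfect matching. We may therefore order the rows so that $L_{k+1,k}=0$, with indices modulo $n$. Put
\[
g=\frac1{\sqrt d},\qquad a=\frac{g}{d+\sqrt d+1},\qquad b=g-a,\qquad
T=\begin{pmatrix}gL-aJ&0\\0&I_{M-n}\end{pmatrix}.
\]
Since $n=(d+\sqrt d+1)(d-\sqrt d+1)$, all row and column sums of $T$ equal $1$. The upper block times its transpose is $I$ plus a multiple of $J$, and that multiple must then be zero. So $T$ is orthogonal. The entries of the upper block are $b$ and $-a$, and
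\begin{equation}\label{eqn:ab}
a=d^{-3/2}(1-b)\leq\nu(1-b).
\end{equation}

Let $Z$ be the cyclic shift $Ze_k=e_{k+1}$, with indices modulo $M$, and define
\[
N=(1-\nu)I+\nu J,\qquad \kappa=\frac{a+\nu}{1-\nu},\qquad F=\kappa J+I+T^TZ .
\]
For $\delta\in(0,1)$, we take the rows of
\[
P=\left[\ \frac{\delta N}{2(1+(M-1)\nu)}\quad
\frac{\delta T^TN}{2(1+(M-1)\nu)}\quad
\frac{(1-\delta)F}{M\kappa+2}\ \right]
\]
as likelihoods on $3M$ symbols, and we set $P'=TP$. The blocks of $P'$ are the same multiples of $TN$, $N$ and $TF=\kappa J+T+Z$. All rows of $P$ and $P'$ sum to $1$.

In every column of $P$ and $P'$, the largest entry is positive and the smallest is at least $\nu$ times the largest. This is clear for $N$, and it follows from \eqref{eqn:ab} for $TN$ and $T^TN$. For $F$ and $TF$, the entries lie in $[\kappa-a,\kappa+1]$ because $T_{k+1,k}\leq0$, and $\kappa-a=\nu(\kappa+1)$. Both $P$ and $P'$ also contain a multiple of $N$. Hence both overlap evenly at level $\nu$.

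Next define
\[
A'=\frac JM+\theta\Bigl(I+\frac34T^T-\frac{7J}{4M}\Bigr),\qquad
A=A'T=\frac JM+\theta\Bigl(T+\frac34I-\frac{7J}{4M}\Bigr).
\]
These matrices are stochastic for small $\theta>0$. They satisfy \eqref{eqn:margin} with $\gamma=0$, because no entry of $T$ or $T^T$ exceeds the diagonal entry in its column by more than $g<3/4$. The matrix $A'$ is invertible, since it fixes $\one$ and acts as $\theta(I+\frac34T^T)$ on $\one^\perp$. As $N$ is invertible too, $\tP=AP=A'P'$ has linearly independent rows, and both solutions lie in $\Pi(\nu,0,0)$.

For $1\leq k\leq n-1$, the $k$th columns of $F-\kappa J$ and $TF-\kappa J$ are $e_k+T^Te_{k+1}$ and $Te_k+e_{k+1}$. Each has maximum $1-a$, attained in rows $k$ and $k+1$ respectively, and all other entries are at most $b$. Any decision at this symbol therefore misses one of the two maxima by at least $1-a-b=1-g$. Consequently every rule satisfies
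\[
\bigl(S^\ast(P)-S(\hH,P)\bigr)+\bigl(S^\ast(P')-S(\hH,P')\bigr)
\geq\frac{(1-\delta)(n-1)(1-g)}{M(M\kappa+2)} .
\]
Both $S^\ast(P)$ and $S^\ast(P')$ are at most $\delta+(\kappa+1)/(M\kappa+2)$, and $\kappa+1\leq(1+\nu)/(1-\nu)$ by \eqref{eqn:ab}. Dividing and letting $\delta\to0$ gives \eqref{eqn:lower}.
\end{IEEEproof}

The three theorems together answer the question of Section~\ref{sec:prob}.

\begin{theorem}\label{thm:threshold}
The worst-case price of robustness has the following properties.
\begin{enumerate}
\item For every $M\geq3$, $\Gamma_M(\nu)=0$ whenever $\nu<q^{-3/2}$, and in particular whenever $\nu\leq M^{-3/4}$.
\item For every $M\geq4$, $\Gamma_M(q^{-3/2})>0$ if and only if $q$ is an integer and a projective plane of order $q$ exists. In that case $\Gamma_M(\nu)>0$ for all $\nu\in[q^{-3/2},1)$.
\item For every fixed $C>1$, $\liminf_{M\to\infty}\Gamma_M(CM^{-3/4})\geq1/2$.
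\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The first statement is Theorem~\ref{thm:free} with $\Delta=\gamma=0$, together with $q^2<M$.

For the second, if the plane exists, apply Theorem~\ref{thm:plane} with $d=q$. Otherwise, take any two solutions in $\Pi(q^{-3/2},0,0)$. By Lemma~\ref{lem:upper}, equality holds in \eqref{eqn:matrix}, and by Theorem~\ref{thm:matrix} both sides must vanish. Thus $\rho=\br=1$, and Lemma~\ref{lem:decision} with $\varepsilon=0$ shows that a maximum likelihood rule for one solution is optimal for the other.

For the third, let $d$ be the largest prime not exceeding $q$. The prime number theorem gives $d/q\to1$. Hence $n/M\to1$ and $d^{-3/2}\leq CM^{-3/4}$ for large $M$. The right-hand side of \eqref{eqn:lower} then tends to $1/2$.
\end{IEEEproof}

\section{Numerical Examples}
\label{sec:numerical}

The first example is orthogonal signaling. The observation has $M$ independent coordinates. Under the $i$th hypothesis, coordinate $i$ has distribution $F_1$ and the others have distribution $F_0$. If $\ell=dF_1/dF_0$ has essential infimum $\ell_->0$ and essential supremum $\ell_+<\infty$, then $p_i(y)$ is proportional to $\ell(y_i)$, and the likelihoods overlap evenly at level $\ell_-/\ell_+$. They are neither jointly irreducible nor sufficiently scattered. For a pulse of amplitude $h$ in Laplace noise of unit scale, the level is $e^{-2h}$. Corollary~\ref{cor:unknown} then determines the Bayes rule from $\tP$ whenever $h\geq\frac38\ln M$, without using the product structure or the form of the noise.

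For $M=3$, every level $\nu<1$ is covered. For $M=10$, $100$ and $1000$, the values of $q^{-3/2}$ are $0.2468$, $0.0344$ and $0.0058$. At these levels, the largest possible posterior probability $1/(1+(M-1)\nu)$ is $0.310$, $0.227$ and $0.148$, respectively.

The second example lies exactly at the threshold, with $M=7$, $q=2$ and $\nu=2^{-3/2}\approx0.3536$. Let $Z$ be the cyclic shift and let $L=Z+Z^2+Z^4$, an incidence matrix of the Fano plane with zero diagonal. Let $N=(1-\nu)I+\nu J$, and let $W$ have entries $1/\sqrt2$ where $L$ has ones and $1/4$ elsewhere. Put
\[
P=\frac{[\,N\ \ W^T\,]}{2+3\sqrt2},\qquad
P'=\frac{[\,W\ \ N\,]}{2+3\sqrt2},\qquad
A=\frac{\sqrt2\,I+L}{3+\sqrt2},\qquad A'=A^T .
\]
Both families overlap evenly at level $\nu$, and $LL^T=L^TL=2I+J$ gives $AP=A'P'$. The matrix $A$ is invertible because the eigenvalues of $L$ are $3$ and $(-1\pm\sqrt{-7})/2$.

Under either solution, the best probability of a correct decision is $(1+1/\sqrt2)/(2+3\sqrt2)\approx0.2735$. The largest entry in each column of $P+P'$ is $(5/4)/(2+3\sqrt2)\approx0.2002$, so no rule can exceed this probability under both. Thus $\Gamma_7(\nu)$ is zero for all $\nu<2^{-3/2}$ and is at least $0.267$ at $\nu=2^{-3/2}$.

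By contrast, there is no projective plane of order $6$ \cite{bruck1949}, and so $\Gamma_{43}(6^{-3/2})=0$. Deciding whether $\Gamma_{157}(12^{-3/2})$ is positive is equivalent to deciding whether a plane of order $12$ exists.

\section{Conclusion}
\label{sec:conclusion}

We have studied when one decision rule is Bayes optimal for every explanation of a family of contaminated likelihoods. For equally likely hypotheses that overlap evenly, this property extends from joint irreducibility to every level below $q^{-3/2}$, and it is stable under small departures from even overlap. The bound is exact whenever a projective plane of order $q$ exists, and it is asymptotically exact as $M$ grows. We have not determined the exact threshold for the remaining values of $M$. The results also concern the population setting, and they leave open how efficiently a feasible solution can be computed.

\end{document}
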